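# TIER-SGD: MINIMAX-OPTIMAL DATA SELECTION WITHOUT SCORING ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data selection aims to save rollouts in reinforcement fine-tuning (RFT), but a sample's current gradient is observed only by rolling it out. A selector that spends nothing on scoring must therefore act on stale information. We determine the worst-case cost of this restriction for smooth nonconvex objectives. Our method, Tier-SGD, only chooses the next sample of constant-step SGD, and every evaluation is an ordinary unweighted update. It has two components: (i) a hierarchy of balanced lists whose cached decisions expire at geometrically spaced ages; and (ii) a gradient-alignment test that decides whether to repeat a sample. In dimension $d$, with between-sample spread $\sigma$ and rollout noise $\nu$, its leading cost for reaching gradient norm $\varepsilon$ on the full pool is $\widetilde O(\sqrt d\,\sigma/\varepsilon^3+\nu^2/\varepsilon^4)$, for every pool size $n$. Uniform sampling costs $(\sigma^2+\nu^2)/\varepsilon^4$, and the known guarantees for gradient balancing contain a term $n/\varepsilon^2$. We prove a matching lower bound even for selectors that know every per-sample objective in advance. Up to logarithms, this determines the minimax complexity of data selection and shows that free fresh scores do not improve its leading term.

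## 1 INTRODUCTION

Rollout generation accounts for much of the cost of RFT, which makes the choice of training prompts important. Gradient information is a natural basis for that choice, but it is itself expensive. DIEM (Tan et al., 2026) weights samples after generating their responses, and Su et al. (2026) lower scoring costs by refreshing only part of a gradient cache. Order-RFT (Anonymous, 2026) adopts the strictest protocol: it selects before rollout and learns about a sample only by training on it. Its analysis bounds score error and re-examination delay. It leaves open whether such a selector can converge on the uniform-pool objective, and how many rollouts it can save.

Existing theory offers three routes to faster training. Coreset methods match the full gradient using separately computed scores (Mirzasoleiman et al., 2020). Variance-reduced methods improve the $\varepsilon^{-4}$ rate of SGD (Ghadimi & Lan, 2013) to the optimal $\varepsilon^{-3}$, but they change the update by adding control variates (Fang et al., 2018; Zhou et al., 2018; Arjevani et al., 2023). Ordering methods keep the update and reuse stale gradients. GraB and its successors obtain an $\varepsilon^{-3}$ term in this way (Lu et al., 2022b; Cooper et al., 2023). Carrell et al. (2025) refine the dimension dependence of reordering, and Cha et al. (2023) give lower bounds for permutations.

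However, the nonconvex GraB bounds also contain $n/\varepsilon^2$, which is the cost of full-batch gradient descent. They therefore give no advantage on a large pool that is visited only a few times. For strongly convex components, Kim et al. (2025) show that a good permutation exists in this regime, without a practical way to find it. This raises two questions. How much can any selector save? How much of that saving survives when selection must precede observation?

We answer both questions for smooth nonconvex objectives.

❶ *Selection alone achieves the variance-reduced rate in $\varepsilon$.* With exact gradients, the work of a random batch of size $B=\sigma^2/\varepsilon^2\ge d$ can be done by $\widetilde O(\sqrt{dB})$ samples, each chosen before it is evaluated. The pool size does not enter.

❷ *Fresh scores do not improve the leading term.* A selector with free access to every gradient at every parameter needs the same number of training evaluations, up to logarithms. Lacking this information costs at most an additive $\widetilde O(\sigma^2/\varepsilon^2)$ beyond those logarithms.

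❸ *There is a threshold for gains from selection.* On large pools, a polynomial worst-case gain requires both $d\ll\sigma^2/\varepsilon^2$ and $\nu\ll\sigma$. Otherwise uniform sampling is already optimal.

To our knowledge, this is the first selection guarantee on this class that improves polynomially on both uniform SGD and full-batch descent when all evaluations are counted.

The main difficulty is that refreshing a stale score is itself a noisy training update. Tier-SGD handles this with the two ingredients suggested by Order-RFT, age and alignment, in new roles. Age-tiered lists maintain an accurate reference gradient at low cost. Alignment with the accumulated error then steers later updates so that they cancel the noise of refreshing.

## 2 PRELIMINARIES

**Objective.** We minimize $F=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. In RFT, $f_i$ is the negative expected reward of prompt $i$. One *evaluation* of $i$ at $\theta$, such as an unbiased policy-gradient estimate from a response group, returns $g=\nabla f_i(\theta)+\zeta$. For a list $S$, possibly with repetitions, $F_S$ is the average of its objectives.

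**Assumption 2.1** (Smoothness and spread)**.** Every $\nabla f_i$ is $L$-Lipschitz, $\|\nabla f_i-\nabla F\|\le\sigma$ everywhere with $\sigma>0$, and $F(\theta_0)-\inf F\le\Delta$.

**Assumption 2.2** (Rollout noise)**.** The noise $\zeta$ is a function of a fresh independent random variable and the public history of batches, learning rates, iterates and returned vectors. Given that history,
$$\mathbb E\zeta=0,\qquad\|\zeta\|\le\nu,\qquad\mathbb E\zeta\zeta^\top\preceq(\nu^2/d)I.$$

Exact gradients correspond to $\nu=0$. If only the norm bound is known, the covariance condition holds after multiplying $\nu$ by $\sqrt d$.

**Selection rules.** A rule chooses a batch $Q_t$, possibly with repetitions, and a learning rate $0\le\eta_t\le1/L$. It evaluates the batch at $\theta_t$ and sets
$$\theta_{t+1}=\theta_t-\frac{\eta_t}{|Q_t|}\sum_{i\in Q_t}g_i.\tag{1}$$
Its cost is $\sum_t|Q_t|$, and its output is one of its iterates. We require the per-sample weight $\eta_t/|Q_t|$ to be first nondecreasing and then nonincreasing. This allows constant rates, warm-up and decay. It excludes using the learning rate to reweight individual samples.

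A *pre-rollout* rule sees only the evaluations used in its earlier updates. An *omniscient* rule also knows all the $f_i$, so it can compute any gradient-based score for free. Let $T_{\rm pre}$ and $T_{\rm omni}$ be the least budgets with which such a rule achieves $\|\nabla F\|\le\varepsilon$ with probability $2/3$ on every instance.

## 3 MAIN METHOD

Tier-SGD uses batches of size one and a constant learning rate. We first describe how it maintains a reference gradient, and then how it cancels noise.

**Parameters.** Fix $\delta\in(0,1)$. Let $C_0$ be a large absolute constant and $\gamma$ a small one. Put
$$\rho=\sigma+\nu,\qquad\ell=\Big\lceil C_0\log\frac{2+d+\rho/\varepsilon+L\Delta/\varepsilon^2}{\delta}\Big\rceil,\qquad m=2\Big\lceil\ell^5\Big(d+\frac{\sqrt d\,\sigma}{\varepsilon}+\frac{\nu^2}{\varepsilon^2}\Big)\Big\rceil.$$
Let $J\ge0$ be the least integer with $2^Jm\ge\ell^2\sigma^2/\varepsilon^2$, and set
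$$M=(J+1)m\ell,\qquad c=800\,\ell\Big(\rho^2+\frac{M\nu^2}{d}\Big),\qquad\eta=\frac{\gamma}{LM},\qquad K=\Big\lceil\frac{\ell L\Delta}{\varepsilon^2}+\frac{\ell^3\rho^2}{m\varepsilon^2}\Big\rceil.$$
Training runs in rounds $k=0,\dots,K-1$. Round $k$ starts at $\theta^{(k)}$. Let $r_k$ be the largest distance from $\theta^{(k)}$ reached in that round, including its endpoint.

### 3.1 Age-Tiered Re-examination

**Lists and passes.** Tier $j\in\{0,\dots,J\}$ holds a list $S_j$ of $2^jm$ indices, initially drawn independently and uniformly from the pool. A *probe* draws a uniform position of a list and trains on its sample. Every tier receives $m\ell$ probes per round.

A *pass* of tier $j$ consists of $2^j$ consecutive rounds, starting at a multiple of $2^j$. Lists change only between passes. At that point tier $J$ draws a new independent list. A tier $j<J$ takes the list promoted by the latest completed pass of tier $j+1$, or keeps its initial list if there is none.

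**Promotion.** During a pass, tier $j\ge1$ pairs consecutive first visits to its positions. For a pair with observed gradients $g,g'$, let $y$ be the projection of $g-g'$ onto the ball of radius $2\rho$ about zero. Using a fresh coin, draw $s\in\{-1,1\}$ with
$$\mathbb Es=-\operatorname{clip}_{[-1,1]}\big(\langle a_j,y\rangle/c\big),\qquad\text{then set }a_j\leftarrow a_j+sy.\tag{2}$$
Here $a_j=0$ at the start of the pass. The first sample is promoted if $s=1$, and the second otherwise.

A cached score is thus a single bit, which expires after $O(2^j)$ rounds. In tier $0$, the first-visit gradients of round $k$ are averaged to form the *reference* $v_{k+1}$. If a pass misses a position, its output is completed by an arbitrary fixed rule.

Rule (2) is the self-balancing walk of Alweiss et al. (2021), applied to pairs as in Dwivedi & Mackey (2024) and Cooper et al. (2023). The nested refresh periods are analogous to the nested reference points of Zhou et al. (2018).

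Define the list error and the reference error by
$$\beta_k=\max_j\|\nabla F_{S_j}(\theta^{(k)})-\nabla F(\theta^{(k)})\|,\qquad\hat\beta_k=\|v_k-\nabla F(\theta^{(k)})\|,\qquad\hat\beta_0=0.$$
Throughout, $\lesssim$ hides absolute constants independent of $C_0$ and $\gamma$.

**Proposition 3.1** (Staleness is controlled by movement)**.** *With probability at least $1-\delta/2$,*
$$\sum_{k<K}(\beta_k^2+\hat\beta_k^2)\lesssim\frac{K\varepsilon^2}{\ell}+\frac{\sigma^2\ell^2}{m}+L^2\sum_{k<K}r_k^2.\tag{3}$$

The coefficient of the movement term does not grow with the age of the oldest decision. Older decisions concern longer lists, over which the drift averages out.

### 3.2 Alignment-Driven Repetition

The probes inject as much noise as uniform sampling. To cancel it, we keep an error vector $w$, reset to zero in each round. After a probe returns $g$, draw $N\in\{1,2\}$ with
$$\mathbb EN=\varphi(\langle w,g-v_k\rangle),\qquad\varphi(z)=\tfrac32-\operatorname{clip}_{[-1/2,1/2]}(z/c).\tag{4}$$
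If $N=2$, the sample is selected once more. Samples that oppose the accumulated error are therefore repeated more often. This resembles online thinning (Dwivedi et al., 2019), except that an observed sample has already been trained on and cannot be discarded.

**Algorithm 1** One Tier-SGD round $k$

1. Set $w=0$. If $k>0$, refresh the list and reset $a_j$ in each tier that starts a pass.
2. For each $j=0,\dots,J$, perform steps 3–5 a total of $m\ell$ times.
3. Draw a uniform position of $S_j$, evaluate its sample to obtain $g$, and set $\theta\leftarrow\theta-\eta g$.
4. If $k\ge1$, draw $N$ by (4) and set $w\leftarrow w+N(g-v_k)$. If $N=2$, evaluate the sample again at the new $\theta$ and take another SGD step.
5. On a position's first visit in the pass, send $g$ to the promotion rule if $j\ge1$, or to the average $v_{k+1}$ if $j=0$.

The selector stores $O(J+1)$ vectors and $O(2^Jm)$ indices. It needs no table of per-sample gradients.

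Let $E_k$ be $1/M$ times the largest norm of $\sum(g-\nabla F(\theta^{(k)}))$ over prefixes of the updates in round $k$, repeats included.

**Proposition 3.2** (Repetition cancels probe noise)**.** *With probability at least $1-\delta/2$, for all $1\le k<K$,*
$$E_k\lesssim\varepsilon/\sqrt\ell+\beta_k+\hat\beta_k+Lr_k.\tag{5}$$
*On the same event, (5) holds for $k=0$ with the additional term $\rho\sqrt{\ell/m}$.*

The standard analysis of balancing walks needs inputs that are independent of the walk's coins. Here each coin changes the parameters, and hence all later gradients. The proof compares $w$ with a linear walk driven by the same realized errors and shows that the feedback does not amplify their difference.

### 3.3 What the Two Mechanisms Guarantee

**Theorem 3.3** (Convergence on the uniform pool)**.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, Tier-SGD satisfies $\frac1K\sum_{k<K}\|\nabla F(\theta^{(k)})\|^2\le\varepsilon^2$. Its total number of evaluations is at most*
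$$2KM\lesssim\ell^8\left[\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(d+\frac{\sqrt d\,\sigma}{\varepsilon}+\frac{\nu^2}{\varepsilon^2}\Big)+\frac{\sigma^2}{\varepsilon^2}\right].\tag{6}$$

The guarantee concerns the original objective $F$ and requires no warm-up pass. The pool may be so large that most samples are never seen. Proofs are in Appendices A and B.

*Remark 3.4.* Suppose $\nu=0$ and all vectors $\nabla f_i(\theta)-\nabla F(\theta)$ lie in one subspace. Then $d$ may be replaced by the dimension of that subspace, both in the parameters and in (6). The selector need not know the subspace.

## 4 OPTIMALITY

Define the effective batch size
$$b=1+\frac{\nu^2}{\varepsilon^2}+\min\Big\{n,\ \frac{\sigma^2}{\varepsilon^2},\ \frac{\sqrt d\,\sigma}{\varepsilon}\Big\}.$$

**Theorem 4.1** (Limits of data selection)**.** *There are absolute constants $c_1,C_1>0$ such that the following hold whenever $d\ge3$ and $L\Delta\ge C_1\varepsilon^2$.*

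*(a) There is an instance on which, for every omniscient rule, all iterates reached within $c_1bL\Delta/\varepsilon^2$ evaluations satisfy $\|\nabla F\|\ge2\varepsilon$.*

*(b) If $n\ge25\sigma^2/\varepsilon^2$, then also $T_{\rm pre}\ge c_1\sigma^2/\varepsilon^2$.*

**Corollary 4.2** (Minimax complexity)**.** *Assume the conditions of Theorem 4.1. For every $n$ and every $\varepsilon\le L\Delta/\sigma$,*
$$T_{\rm pre}=\widetilde\Theta\big(bL\Delta/\varepsilon^2\big)\qquad\text{and}\qquad T_{\rm omni}=\widetilde\Theta\big(bL\Delta/\varepsilon^2\big).$$
*If $n\ge25\sigma^2/\varepsilon^2$, then $T_{\rm pre}=\widetilde\Theta\big((bL\Delta+\sigma^2)/\varepsilon^2\big)$ without the restriction on $\varepsilon$.*

Table 1 compares the guarantees. For fixed $d$, exact gradients and $n\ge\sigma^2/\varepsilon^2$, each earlier bound in the table is of order at least $\varepsilon^{-4}$, while Tier-SGD attains $\varepsilon^{-3}$. Proofs are in Appendix C.

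Table 1: Factor multiplying $L\Delta/\varepsilon^2$ for $\nu=0$ and $\varepsilon\le\sigma$. Logarithms and additive terms are omitted. GraB's mixed-norm smoothness is converted to Euclidean smoothness in its second term.

| Rule | Cost factor |
|---|---|
| Full batch | $n$ |
| Uniform sampling (Ghadimi & Lan, 2013) | $\sigma^2/\varepsilon^2$ |
| Reshuffling (Mishchenko et al., 2020) | $n+\sqrt n\,\sigma/\varepsilon$ |
| GraB (Lu et al., 2022b) | $n+\sqrt d\,\sigma/\varepsilon$ |
| **Tier-SGD**, for $d\le\sigma^2/\varepsilon^2$ | $\sqrt d\,\sigma/\varepsilon$ |
| **Lower bound**, omniscient rules | $\min\{n,\sigma^2/\varepsilon^2,\sqrt d\,\sigma/\varepsilon\}$ |

## 5 CONCLUSION

A selector that observes samples only by training on them can match the worst-case rate of one with free fresh scores. Age tiers keep its reference accurate, and repetition cancels the noise that refreshing introduces.

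The results are worst-case statements about the plain update (1). When the relevant dimension exceeds $\sigma^2/\varepsilon^2$, gains on large pools must come from structure beyond our assumptions. We do not analyze adaptive optimizers or Order-RFT's own top-$q$ rule. The logarithmic factors are not optimized, and we report no experiments.

## A CONVENTIONS AND STANDARD TOOLS

**Parameter inequalities.** Put $\varepsilon_0=\varepsilon/\sqrt\ell$, $U=\sqrt{cd\ell}$ and $T=2KM$. Then
$$J+1\le\ell,\qquad2^Jd\ell\le m,\qquad\frac Um+\nu\sqrt{\frac\ell m}+\sigma\sqrt{\frac{\ell}{2^Jm}}\lesssim\varepsilon_0.\tag{7}$$
The first two are immediate if $J=0$. Otherwise they follow from $2^Jm<2\ell^2\sigma^2/\varepsilon^2$, $m\ge2\ell^5$ and $m^2\ge4\ell^{10}d\sigma^2/\varepsilon^2$. For the third, $M\le m\ell^2$ gives $U\lesssim\ell\rho\sqrt d+\ell^2\nu\sqrt m$, and we use $\sqrt d\,\nu/\varepsilon\le d+\nu^2/\varepsilon^2$.

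**A fixed net.** For $h\le1/L$ and any vector $e$, smoothness gives
$$F\big(\theta-h(\nabla F(\theta)+e)\big)\le F(\theta)-\tfrac h2\|\nabla F(\theta)\|^2+\tfrac h2\|e\|^2.\tag{8}$$
Each update thus raises $F$ by at most $\rho^2/(2L)$. Hence $\|\nabla F\|^2\le2L(F-\inf F)\le2L\Delta+T\rho^2$ throughout the run. All iterates lie within distance $(T/L)(\sqrt{2L\Delta+T\rho^2}+\rho)$ of $\theta_0$. Fix an $(\varepsilon_0/L)$-net $\mathcal N$ of this ball. For large $C_0$, we may take $|\mathcal N|\le e^{d\ell}$.

**Probability.** We write *w.h.p.* for an event with failure probability $O(e^{-\ell})$. We use at most $(Td)^{O(1)}$ such events. For large $C_0$, their total failure probability is below $\delta/2$, and $1+\log K\le\ell$.

A pass makes $\ell|S|$ probes into a list $S$, so it misses a given position with probability at most $e^{-\ell}$. We may therefore assume that no pass misses a position.

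We use Theorem 3.5 of Pinelis (1994) in the following form. If $X_t$ are martingale differences in Euclidean space and $\|X_t\|\le B_t$ for constants $B_t$, then
$$\mathbb P\Big(\max_s\Big\|\sum_{t\le s}X_t\Big\|^2>2\lambda\sum_tB_t^2\Big)\le2e^{-\lambda}.\tag{9}$$

**Lemma A.1.** *Let $\|x_t\|^2\le c$, $u_0=0$ and $u_t=(I-x_tx_t^\top/c)u_{t-1}+X_t$. Given $s$ and $z$, define $z_s=z$ and $z_{t-1}=(I-x_tx_t^\top/c)z_t$. Then*
$$\langle z,u_s\rangle=\sum_{t\le s}\langle z_t,X_t\rangle,\qquad\|z_t\|\le\|z\|,\qquad\sum_{t\le s}\langle z_t,x_t\rangle^2\le c\|z\|^2.$$

*Proof.* Unrolling the recursion gives the identity. The inequalities follow by summing $\|z_{t-1}\|^2\le\|z_t\|^2-\langle z_t,x_t\rangle^2/c$. □

## B PROOF OF THE CONVERGENCE THEOREM

### B.1 One promotion pass

**Lemma B.1.** *Suppose a pass promotes $H$ from the list $S$. Let $R(\theta)$ be the largest distance between $\theta$ and an iterate of that pass. W.h.p., for all $\theta\in\mathcal N$,*
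$$\|\nabla F_H(\theta)-\nabla F_S(\theta)\|\lesssim\frac U{|S|}+\nu\sqrt{\frac\ell{|S|}}+LR(\theta)\sqrt{\frac{d\ell}{|S|}}.\tag{10}$$

*Proof.* The promoted list is not used until the pass ends. Its promotion coins are therefore independent of the visits, iterates and noise during the pass. Condition on all of these, so that the inputs $y_t$ of (2) are fixed.

Let $\xi_t$ be $s_t$ minus its conditional mean given the earlier coins. These are martingale differences with $|\xi_t|\le2$. Define
$$u_0=0,\qquad\hat s_t=\xi_t-\langle u_{t-1},y_t\rangle/c,\qquad u_t=u_{t-1}+\hat s_ty_t.$$
Lemma A.1 and (9) give $|\langle z,u_t\rangle|\le\sqrt{8c\ell}\,\|z\|$ w.h.p. for each fixed $z$ and $t$. Apply this to $z=y_{t+1}$ and to the coordinate vectors. Since $2\rho\sqrt{8c\ell}\le c$, induction shows that (2) never clips. Consequently,
$$\hat s_t=s_t\ \text{ for all }t,\qquad\Big\|\sum_ts_ty_t\Big\|\lesssim U.\tag{11}$$

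The signs also cancel vectors that the walk has not seen, a property used in experimental design (Arbour et al., 2022). For every real input sequence $\xi$,
$$\|u_t\|^2-\|u_{t-1}\|^2\le2c\hat s_t(\xi_t-\hat s_t)+c\hat s_t^2=c\big(\xi_t^2-(\xi_t-\hat s_t)^2\big).$$
Summing shows that the linear map $\xi\mapsto\hat s$ has operator norm at most $2$. For fixed vectors $Z_t$ we can thus write $\sum\hat s_tZ_t=\sum\xi_tZ'_t$, with fixed $Z'_t$ and $\sum\|Z_t'\|^2\le4\sum\|Z_t\|^2$. By (9),
$$\mathbb P\Big(\Big\|\sum_t\hat s_tZ_t\Big\|^2>32\lambda\sum_t\|Z_t\|^2\Big)\le2e^{-\lambda}.\tag{12}$$

Let $D_t(\theta)$ be the difference of the exact gradients of pair $t$ at $\theta$, and let $\zeta_t,\zeta'_t$ be its two noises. The vector $D_t(\theta)+\zeta_t-\zeta_t'$ has norm at most $2\rho$ and lies within $2LR(\theta)$ of the observed difference. Projection is nonexpansive, so
$$D_t(\theta)=y_t-(\zeta_t-\zeta'_t)+Z_t(\theta),\qquad\|Z_t(\theta)\|\le2LR(\theta).$$
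Finally, $\nabla F_H(\theta)-\nabla F_S(\theta)=|S|^{-1}\sum_ts_tD_t(\theta)$. Bound the first part by (11) and the second by (12) with $\lambda=\ell$. For the third, use (12) with $\lambda=2d\ell$ and a union bound over $\mathcal N$. □

### B.2 Accumulated staleness

*Proof of Proposition 3.1.* Suppose an independent uniform list $S$ is drawn when the iterate is $\theta'$. Split each centered gradient into its value at $\theta'$ and its change from $\theta'$ to $\theta$. These have norms at most $\sigma$ and $2L\|\theta-\theta'\|$. By (9), w.h.p. for all $\theta\in\mathcal N$,
$$\|\nabla F_S(\theta)-\nabla F(\theta)\|\lesssim\sigma\sqrt{\ell/|S|}+L\|\theta-\theta'\|\sqrt{d\ell/|S|}.\tag{13}$$

Trace the list held by tier $j$ in round $k$ back through its promotions. Let $k_i$ be the starting round of the tier-$i$ pass in this chain. We have $k-k_j<2^j$ and $k_i-k_{i+1}\le3\cdot2^i$. Hence $k-k_i<3\cdot2^i$.

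The chain ends at an independent list in one of two ways. It may reach tier $J$, where the first term of (13) is at most $\varepsilon_0$. Otherwise it reaches a tier $i<J$ that still holds its initial list. Then $k_i\le2^i$, so $k+1\le2^{i+2}$, and that term is at most $2\sigma\sqrt{\ell/(m(k+1))}$.

Add (10) and (13) along the chain at a net point nearest to $\theta^{(k)}$. The terms without movement form geometric series, and rounding to the net costs $O(\varepsilon_0)$. With $r_t=0$ for $t<0$, (7) gives
$$\beta_k\lesssim\varepsilon_0+\sigma\sqrt{\frac{\ell}{m(k+1)}}+\sum_{i=0}^J\sqrt{\frac{d\ell}{2^im}}\ \sum_{t=k-2^{i+2}}^{k-1}Lr_t.$$
The last term is a convolution of $(Lr_t)$ with a nonnegative kernel of total mass
$$\sum_{i=0}^J2^{i+2}\sqrt{\frac{d\ell}{2^im}}\lesssim\sqrt{\frac{2^Jd\ell}{m}}\le1.$$
Young's convolution inequality and $\sum_{k<K}(k+1)^{-1}\le\ell$ prove (3) for $\beta$.

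The reference $v_k$ averages one evaluation at each position of $S_0$ in round $k-1$. By (9), its averaged noise is $O(\nu\sqrt{\ell/m})$ w.h.p. Thus $\hat\beta_k\le\beta_{k-1}+2Lr_{k-1}+O(\varepsilon_0)$, which completes the proof. □

### B.3 Repetition under feedback

*Proof of Proposition 3.2.* Fix $k\ge1$ and condition on the history at the start of the round, including its lists. If probe $t\le M$ draws sample $i$ from list $S$, put
$$x_t=\nabla f_i(\theta^{(k)})-\nabla F_S(\theta^{(k)}).$$
The $x_t$ are independent and centered, with $\|x_t\|\le2\sigma$. The first gradient $g_t$ of the probe satisfies
$$y_t:=g_t-v_k=x_t+e_t+\zeta_t,\qquad\|e_t\|\le\bar e:=\beta_k+\hat\beta_k+Lr_k.$$
Let $\mathbb E_t$ condition on all probe positions in the round and on everything preceding the evaluation of $g_t$. Both $e_t$ and $w_{t-1}$ are then known. Write $W=\max_t\|w_t\|$.

**Selection on noise.** Define
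$$\xi_t=N_t-\varphi(\langle w_{t-1},y_t\rangle),\qquad\bar\zeta_t=\mathbb E_t[N_t\zeta_t],\qquad\tilde\zeta_t=N_t\zeta_t-\bar\zeta_t.$$
Given the positions, $\xi_t$ and $\tilde\zeta_t$ are martingale differences, bounded by $1$ and $4\nu$.

The function $\varphi$ is $(1/c)$-Lipschitz. Subtracting the known number $\varphi(\langle w_{t-1},x_t+e_t\rangle)$ from $N_t$ does not change $\bar\zeta_t$. So for every unit vector $z$,
$$|\langle z,\bar\zeta_t\rangle|\le\tfrac1c\,\mathbb E_t\big|\langle w_{t-1},\zeta_t\rangle\langle z,\zeta_t\rangle\big|\le\|w_{t-1}\|\,\nu^2/(dc).$$
Let $Z_t$ be the squared component of $\zeta_t$ along $w_{t-1}$, with $Z_t=0$ if $w_{t-1}=0$. For $\nu>0$ we have $\mathbb E_te^{Z_t/\nu^2}\le e^{2/d}$. Hence $\sum Z_t\le\nu^2(2M/d+\ell)\le c/16$ w.h.p. These estimates give
$$\sum_t\|\bar\zeta_t\|\le W/4,\qquad\sum_t\langle w_{t-1},\zeta_t\rangle^2\le cW^2/16.\tag{14}$$

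**A linear reference walk.** Set $u_0=0$ and
$$u_t=(I-x_tx_t^\top/c)u_{t-1}+(\tfrac32+\xi_t)x_t+\tilde\zeta_t.$$
Fix $s$. Let $z$ be a coordinate vector, or the unit vector along $x_{s+1}$ when that is nonzero. Take $z_t$ from Lemma A.1 and put $A_t=\langle z_t,x_t\rangle$. Then $\sum A_t^2\le c$ and
$$\langle z,u_s\rangle=\tfrac32\sum_{t\le s}A_t+\sum_{t\le s}\xi_tA_t+\sum_{t\le s}\langle z_t,\tilde\zeta_t\rangle.$$
We bound the three sums, using $\lambda=\sqrt{\ell/c}$.

- The vector $z_t$ depends only on $x_{t+1},\dots,x_{s+1}$. So the $A_t$ are martingale differences in reverse time, and $|\lambda A_t|\le1/2$. The inequality $e^{a-a^2}\le1+a$ for $|a|\le1/2$ gives $\mathbb E\exp(\pm\lambda\sum A_t-\lambda^2\sum A_t^2)\le1$. Therefore $|\sum A_t|\le2\sqrt{c\ell}$ w.h.p.
- Given the positions, (9) bounds the second sum by $\sqrt{2c\ell}$ w.h.p.
- Given the positions, the third sum has increments bounded by $4\nu\le1/\lambda$ and total conditional variance at most $4M\nu^2/d\le c$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ bounds it by $2\sqrt{c\ell}$ w.h.p.

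Thus $|\langle z,u_s\rangle|\le7\sqrt{c\ell}$. For all $s$ we obtain $\|u_s\|\le7U$ and $|\langle u_s,x_{s+1}\rangle|\le14\sigma\sqrt{c\ell}\le c/2$. The reference walk stays in the linear range of $\varphi$, so
$$u_t=u_{t-1}+\big(\varphi(\langle u_{t-1},x_t\rangle)+\xi_t\big)x_t+\tilde\zeta_t.\tag{15}$$

**Comparing the walks.** This part of the argument is pathwise. If $\bar e>\rho$, every update has $\|g-\nabla F(\theta^{(k)})\|\le2\bar e$, and (5) is immediate. Assume $\bar e\le\rho$. Then $\hat x_t=x_t+e_t$ satisfies $\|\hat x_t\|^2\le c$.

Put $p_t=w_t-u_t$ and $\omega_t=\langle u_{t-1},e_t\rangle+\langle w_{t-1},\zeta_t\rangle$. Since $\varphi$ is nonincreasing and $(1/c)$-Lipschitz, there is $\kappa_t\in[0,1/c]$ with
$$\varphi(\langle w_{t-1},y_t\rangle)-\varphi(\langle u_{t-1},x_t\rangle)=-\kappa_t\big(\langle p_{t-1},\hat x_t\rangle+\omega_t\big).$$
Subtracting (15) from $w_t=w_{t-1}+N_ty_t$ gives
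$$p_t=\Big[p_{t-1}-\kappa_t\big(\langle p_{t-1},\hat x_t\rangle+\omega_t\big)\hat x_t\Big]+\big(\varphi(\langle u_{t-1},x_t\rangle)+\xi_t\big)e_t+\bar\zeta_t.$$
Because $\kappa_t\|\hat x_t\|^2\le1$, the squared norm of the bracket is at most
$$\|p_{t-1}\|^2+\kappa_t\big(\omega_t^2-\langle p_{t-1},\hat x_t\rangle^2\big)\le\|p_{t-1}\|^2+\omega_t^2/c.$$
By induction and (14),
$$\|p_s\|\le\Big(\sum_t\omega_t^2/c\Big)^{1/2}+3M\bar e+\sum_t\|\bar\zeta_t\|\le7U\bar e\sqrt{M/c}+3M\bar e+W/2.$$
Here $U\sqrt{M/c}=\sqrt{Md\ell}\le M$. It follows that $W\le14U+20M\bar e$.

**The actual updates.** A repeated gradient equals $g_t-\zeta_t+\zeta'_t$ up to an error of norm $2Lr_k$, where $\zeta'_t$ is its new noise. Up to $O(M\bar e)$, the sum of $g-v_k$ over all updates of the first $s$ probes is therefore
$$w_s+\sum_{t\le s}\big[(N_t-1)\zeta'_t+\zeta_t-\tilde\zeta_t\big]-\sum_{t\le s}\bar\zeta_t.$$
The middle sum consists of three martingales. By (9), they are $O(\nu\sqrt{M\ell})=O(U)$ w.h.p., uniformly in $s$. The last sum is bounded by (14).

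Stopping between a probe and its repeat changes the total by $O(\rho+\bar e)$. Replacing $v_k$ by $\nabla F(\theta^{(k)})$ changes it by at most $2M\bar e$. Hence $E_k\lesssim U/M+\bar e$, which is (5).

Round $0$ has no repeats. Applying (9) to $x_t+\zeta_t$ gives $E_0\lesssim\rho\sqrt{\ell/M}+\beta_0+Lr_0$. □

### B.4 Completion of the proof

*Proof of Theorem 3.3.* We pass from partial sums to descent, as in Lu et al. (2022a). Let $G_k=\|\nabla F(\theta^{(k)})\|$. A round has between $M$ and $2M$ updates, so $Lr_k\le\gamma(2G_k+E_k)$. The two propositions give
$$\sum_kE_k^2\lesssim K\varepsilon_0^2+\frac{\rho^2\ell^2}{m}+\gamma^2\sum_k(G_k^2+E_k^2).$$
For small $\gamma\le1/2$, this implies
$$\sum_kE_k^2\le\tfrac12\sum_kG_k^2+O\big(K\varepsilon_0^2+\rho^2\ell^2/m\big).\tag{16}$$
Suppose round $k$ has $M_k$ updates. Its total displacement has the form in (8), with $h=\eta M_k\le1/L$ and $\|e\|\le ME_k/M_k$. Thus
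$$F(\theta^{(k+1)})\le F(\theta^{(k)})-\frac{\gamma}{2L}\big(G_k^2-E_k^2\big).$$
Summing, and using (16) and the definition of $K$, yields
$$\frac1K\sum_kG_k^2\lesssim\frac{L\Delta}{\gamma K}+\varepsilon_0^2+\frac{\rho^2\ell^2}{mK}\lesssim\frac{\varepsilon^2}{\gamma\ell}.$$
The left side is at most $\varepsilon^2$ once $C_0$ is large. The count (6) follows from $M\le m\ell^2$. □

*Proof of Remark 3.4.* With $\nu=0$, the dimension enters only through the net and the coordinate bounds on the two walks. Each $f_i-F$ depends only on the projection of $\theta$ onto the subspace. It therefore suffices to cover that projection by a net. The list errors and the reference walk of B.3 lie in the subspace, so only the projection of the sum in (11) is needed. We use an orthonormal basis of the subspace in place of the coordinate vectors. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 An objective on which noise blocks progress

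Fix a smooth nondecreasing $\chi$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. For $x\in\mathbb R^k$ with $k\le d-1$, and $y\in\mathbb R$, let
$$\tilde F(x,y)=\tfrac12\|x\|^2-2y+\tfrac12(y-Y)_+^2+900\,\chi(\|x\|)\big(1+\sin(y/9)\big).$$
Any remaining coordinates are unused. Training starts at zero, where the optimality gap is at most $2Y+2$. For $y\le Y$,
$$\nabla_x\tilde F=(1+\tau)x,\qquad\partial_y\tilde F=-2+100\,\chi(\|x\|)\cos(y/9).$$
Here $\tau=\tau(x,y)\in[0,\tau_0]$ for an absolute constant $\tau_0$, and $\tau=0$ when $\|x\|>3$. Considering $\|x\|\le2$ and $\|x\|>2$ separately shows that $\|\nabla\tilde F\|\ge2$ whenever $y\le Y$.

The gradient is $L_0$-Lipschitz for an absolute constant $L_0\ge\max\{102,1+\tau_0\}$. Put $\lambda=L/L_0$ and use the rescaling
$$F(\theta)=\frac{\varepsilon^2}{\lambda}\tilde F(\lambda\theta/\varepsilon),\qquad Y=\frac{\lambda\Delta}{2\varepsilon^2}-1.$$
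For large $C_1$ we have $Y\ge160$. In rescaled units, the allowed spread is $\tilde\sigma=\sigma/\varepsilon$, the allowed noise is $\tilde\nu=\nu/\varepsilon$, and the learning rate is $\alpha=\eta\lambda\le1/L_0$.

Our instances perturb only the $x$-gradient. We follow the run until $y$ first exceeds $Y$. Each step changes $y$ by at most $102\alpha\le1$, so at least $Y$ evaluations are needed on any such instance. Call a step with batch size $q$ *heavy* if its weight $h=\alpha/q$ is at least a threshold $h_0$.

**Lemma C.1.** *Suppose there is a function $\Psi$ with values in $[0,1]$ such that every heavy step from $x$ to $x'$ satisfies*
$$\Psi(x')-\Psi(x)\ge\begin{cases}\alpha/8,&\|x\|\le3,\\-3\alpha,&\|x\|>3.\end{cases}\tag{17}$$
*Then reaching $y>Y$ takes at least $Y/(204h_0)$ evaluations.*

*Proof.* Call an interval $[18\pi j-9,\,18\pi j+9]$ with $j\in\mathbb Z$ a *gate* if it lies below $Y$. Inside a gate, $\cos(y/9)\ge1/2$. A step from there changes $y$ by at most $2\alpha$ if $\|x\|\le3$, and by at most $-48\alpha$ otherwise. By (17), the quantity $y-16\Psi$ cannot increase on a heavy step that starts in a gate.

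Suppose consecutive heavy steps cross a gate. Consider their first exit to the right and their last entry from the left before it. Between these times, $y$ increases by more than $17$, while $16\Psi$ increases by at most $16$. This is a contradiction.

Every open interval of length $79$ below $Y$ contains a gate. Consecutive heavy steps therefore advance $y$ by at most $80$ in total. Since the weights first rise and then fall, all heavy steps are consecutive. Each other step advances $y$ by at most $102h_0q$. These steps must supply at least $Y-80\ge Y/2$. □

### C.2 Between-sample spread

Let $C_2$ be a large absolute constant, and put
$$k=\min\Big\{d-1,\ \lfloor n/2\rfloor,\ \Big\lfloor\frac{\tilde\sigma^2}{4C_2^2}\Big\rfloor\Big\}.$$
If $k=0$, the minimum in the definition of $b$ is $O(1)$, and the bound $Y$ covers this term. Otherwise set
$$a=\frac1n\Big\lceil\frac{nC_2}{\tilde\sigma\sqrt k}\Big\rceil.$$
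Then $ka\le1$. Since $\tilde\sigma\sqrt n\ge\min\{n,\tilde\sigma^2\}$, we also have
$$1/a\gtrsim\min\{n,\tilde\sigma\sqrt k\}\gtrsim\min\{n,\tilde\sigma^2,\tilde\sigma\sqrt d\}.\tag{18}$$

Give each type $j=1,\dots,k$ a fraction $a$ of the pool, and give all other samples type $0$. Let $\mathbf e_j$ be the coordinate vectors and $\mathbf e_0=0$. A sample of type $j$ has objective
$$\tilde F(x,y)-\tfrac{\tilde\sigma}{2}\langle\mathbf e_j-a\mathbf 1,x\rangle.$$
These objectives average to $\tilde F$ and have spread at most $\tilde\sigma$. There is no rollout noise.

Put $z_j=1+2x_j/(\tilde\sigma a)$. If a batch contains $n_j$ samples of type $j$, then
$$z'_j=z_j^\circ+hn_j/a,\qquad z_j^\circ=(1-\alpha)z_j-\alpha\tau(z_j-1).$$
Initially $z_j=1$. Since $\alpha(1+\tau)\le1$, both $z_j$ and $z_j^\circ$ remain nonnegative. Choose
$$h_0=4a,\qquad\psi(z)=\min\{1,|z-2|/2\},\qquad\Psi=\frac1k\sum_{j=1}^k\psi(z_j).$$
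On a heavy step, either $n_j=0$, or $z_j'\ge4$ and $\psi(z'_j)=1$. In both cases $\psi(z'_j)\ge\psi(z_j^\circ)$, whichever batch is selected.

The difference $\psi((1-\alpha)z)-\psi(z)$ is at least $-3\alpha$ for all $z\ge0$. It is at least $\alpha/4$ when $|z-1|\le1/2$. The term containing $\tau$ changes $\psi$ by at most $\alpha\tau|z_j-1|/2$. This proves (17) for $\|x\|>3$, where $\tau=0$.

If $\|x\|\le3$, Cauchy–Schwarz gives $\frac1k\sum_j|z_j-1|\le6/C_2$. At most a fraction $12/C_2$ of the coordinates then have $|z_j-1|>1/2$. For large $C_2$,
$$\Psi(x')-\Psi(x)\ge\alpha\Big(\frac14-\frac{39+3\tau_0}{C_2}\Big)\ge\frac\alpha8.$$
Lemma C.1 and (18) give a cost of at least a constant times $Y\min\{n,\tilde\sigma^2,\tilde\sigma\sqrt d\}$.

### C.3 Rollout noise

Assume $\nu>0$. Take $k=d-1$ and give every sample the objective $\tilde F$. We use orthogonal noise, in the spirit of Drori & Shamir (2020).

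Write a batch update as $x'=(1-\alpha(1+\tau))x-h\sum_{i=1}^q\zeta_i$. Draw each $\zeta_i$ uniformly from the sphere of radius $\tilde\nu/2$ in a $(d-2)$-dimensional subspace of $\mathbb R^k$ orthogonal to
$$(1-\alpha(1+\tau))x-h\sum_{i'<i}\zeta_{i'}.$$
Its covariance is at most $\tilde\nu^2I/(4(d-2))\preceq\tilde\nu^2I/d$, so Assumption 2.2 holds. By orthogonality,
$$\|x'\|^2=(1-\alpha(1+\tau))^2\|x\|^2+\alpha h\tilde\nu^2/4.$$
Choose $\Psi=\min\{1,\|x\|^2/16\}$ and $h_0=(80+72\tau_0)/\tilde\nu^2$. If $\|x\|>3$, then $\Psi(x')\ge(1-\alpha)^2\Psi(x)\ge\Psi(x)-2\alpha$. If $\|x\|\le3$, a heavy step gives $\|x'\|^2\ge\|x\|^2+2\alpha$. Thus (17) holds, and the cost is at least a constant times $Y\tilde\nu^2$.

### C.4 Completion of the proofs

*Proof of Theorem 4.1.* For (a), take the instance with the largest of the three bounds above. We have $Y\gtrsim L\Delta/\varepsilon^2$, and the largest of the three terms in $b$ is at least $b/3$.

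Part (b) is the standard mean-estimation bound (cf. Foster et al., 2019). If $\sigma<16\varepsilon$, it follows from (a). Otherwise draw a hidden uniform sign $s$, and then independent signs $s_i$ with mean $8s\varepsilon/\sigma$. Start at zero and set
$$f_i(\theta)=\tfrac L2\|\theta\|^2-\tfrac\sigma2s_i\langle\mathbf e_1,\theta\rangle.$$
By Chebyshev's inequality, $\frac{s\sigma}{2n}\sum_is_i\in[3\varepsilon,5\varepsilon]$ with probability at least $0.99$. On this event the instance satisfies Assumption 2.1, and the first coordinate of any $\varepsilon$-stationary point has sign $s$.

A successful rule therefore identifies $s$ with probability at least $0.66$. Its $T$ evaluations reveal at most $T$ of the signs $s_i$. The KL divergence between its observations under $s=1$ and $s=-1$ is thus $O(T\varepsilon^2/\sigma^2)$. Pinsker's inequality forces $T\gtrsim\sigma^2/\varepsilon^2$. □

*Proof of Corollary 4.2.* The lower bounds follow from Theorem 4.1 and $T_{\rm omni}\le T_{\rm pre}$. For the upper bounds, consider which term attains the minimum in $b$.

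If it is $n$, use batches made of complete copies of the pool. If it is $\sigma^2/\varepsilon^2$, use uniform batches. In both cases a batch of size $O(b)$ has mean squared error at most $\varepsilon^2/8$. By (8), $O(L\Delta/\varepsilon^2)$ steps with $\eta=1/L$ make the expected average squared gradient at most $\varepsilon^2/4$.

Otherwise $d\le\sqrt d\,\sigma/\varepsilon$. Theorem 3.3, applied with $\varepsilon/2$ and $\delta=1/12$, then costs $\widetilde O((bL\Delta+\sigma^2)/\varepsilon^2)$. In this case $b\ge\sigma/\varepsilon$, so $\sigma^2\le bL\Delta$ whenever $\varepsilon\le L\Delta/\sigma$.

In each case, output a uniformly chosen iterate among those in the average. Markov's inequality gives success probability at least $2/3$. □
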